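\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\sN}{\mathsf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SVD}{SVD}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Rad}{Rad}

\title{Learning Multimodal Representations\\ from Adversarially Re-Paired Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for multimodal contrastive learning (MMCL) with wrong pairs usually assume that the errors are unrelated to the content of the data. We remove this assumption. An adversary inspects a pool of Gaussian image--caption pairs with $r$ shared features in dimension $d$. It then assembles $n$ training pairs, of which only a fraction $\eta$ must be correct. (i) We show that linear MMCL withstands every such adversary down to $\eta\approx r^{-1/2}$. Below this level the adversary can dictate the learned features. (ii) Our main result is a polynomial-time algorithm that works for every polynomially small $\eta$. For $r^{-k/2}\ll\eta\ll r^{-(k-1)/2}$ with $k\ge2$, it succeeds once
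\[
n\gg \max\{d/\eta,\ (d/r)^k/\eta^2\}.
\]
The first term is information-theoretically necessary, and we match the second by a low-degree lower bound for every $k$. (iii) When the pool is available as unpaired data, all but $O(d)$ of its pairs can be restored. The features are then learned at the rate of a correctly paired pool, whatever the adversary did.
\end{abstract}

\section{Introduction}

Vision-language models such as CLIP \citep{radford} are trained on pairs collected from the web, and many of these pairs are wrong. \citet{nakada} gave an explanation of why training still works. With linear encoders and a linear loss, MMCL computes a truncated singular value decomposition (SVD) of the sample cross-covariance. Wrong pairs contribute only mean-zero noise to this matrix. If a fraction $\eta$ of $n$ pairs is correct, the $r$ shared features in dimension $d$ are therefore learned with error $\eta^{-1}\sqrt{rd/n}$, up to a logarithm.

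This explanation requires the wrong pairs to be fixed before the data are drawn. In practice, pairs are produced by search engines, filters and pseudo-labelling rules, all of which look at the content. They may also come from an attacker \citep{carlini}. Wrong pairs then carry correlations of their own, and for small $\eta$ they vastly outnumber the correct ones. We ask how much can be learned when nothing is assumed about the way the pairs were formed.

An adversary who could fabricate data would make the features unidentifiable for $\eta\le1/2$. Our adversary can select and re-pair genuine items in any way, but cannot alter them. This gives it only a logarithmic number of bits per pair, whereas the two halves of a correct pair share order $r$ bits. We show that this imbalance permits efficient learning even when the adversary controls all but a polynomially small fraction of the pairs.

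\textbf{Our contributions} are the following. (i) We locate the breakdown point of linear MMCL at $\eta\approx r^{-1/2}$. Below it, the adversary can also erase the signal from the population CLIP loss. (ii) We determine the sample complexity of efficient learning below this point, at the level of exponents and with low-degree evidence for optimality. It is a staircase: each time $\eta$ drops by a factor $\sqrt r$, the adversary can erase one more moment, and the required value of $n\eta^2$ grows by a factor $d/r$. Exhaustive search needs only $n\gg d/\eta$ throughout. (iii) We show that unpaired data then remove the dependence on $\eta$ from the error.

Section \ref{sec:model} defines the model and Section \ref{sec:mmcl} analyzes MMCL. Section \ref{sec:main} contains the main results, and Section \ref{sec:unpaired} adds unpaired data. Section \ref{sec:disc} discusses limitations. All proofs are in the appendix.

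\subsection{Related Works}

\paragraph{Contrastive Learning with Noisy Pairs}
The closest results are Theorem 3.1 of \citet{nakada} and the analysis of teacher-based filtering by \citet{pareek}. The latter improves the dependence of the error on $\eta$, provided that $n\gtrsim d/\eta^2$. In both, mismatches are independent of the data.

\paragraph{Matching and Shuffled Data}
The comparison between shared information and the logarithm of the sample size is familiar from database alignment with a known joint law \citep{dai}. A large stable rank plays a similar role in regression with sparse mismatches \citep{slawski}. \citet{niu} match two Gaussian samples without any pairs when their cross-covariance is a sufficiently large multiple of a rotation. That is the case $r=d$, whereas we study $r\ll d$.

\paragraph{Learning with a Majority of Outliers}
List-decodable estimation \citep{csv} allows arbitrary outliers and returns several candidates. For covariances, \citet{ivkov} use time and sample size $d^{\mathrm{poly}(1/\eta)}$. \citet{dklpp} attain relative Frobenius error $\mathrm{poly}(1/\eta)$ in polynomial time. An error of this size is informative about a rank-$r$ cross-covariance only when $\eta$ exceeds a fixed negative power of $r$. Our algorithm returns one estimate and has no such restriction.

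\paragraph{Techniques}
The matrix that we use for odd $k$ adapts a construction of \citet{hss} for tensor PCA. Our main tool, Lemma \ref{lem:key}, combines sample compression \citep{lw} with Rademacher contraction. Decoupling and halving of index sets appear in a similar spirit in \citet{alpt}. The lower bound uses moment matching \citep{dks} and the low-degree likelihood ratio \citep{hopkins,kwb}.

\subsection{Notation}
For a matrix, $\lambda_j$ is the $j$-th singular value, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|\cdot\|_{(j)}=\lambda_1+\dots+\lambda_j$. A best rank-$r$ approximation is denoted by $\SVD_r$. The Euclidean norm of a vector or tensor is $\|\cdot\|_2$. We write $a\lesssim b$ for $a\le Cb$ and $a\lessapprox b$ for $a\le(\log d)^Cb$. Constants $c,C>0$ depend only on the fixed parameters in Assumptions \ref{asm:model} and \ref{asm:scale}. Limits are taken as $d\to\infty$, and ``with high probability'' means with probability $1-o(1)$.

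\section{Multimodal Data under Adversarial Re-Pairing}\label{sec:model}

\subsection{Data Generating Process}
Let $P_\Sigma$ be the centered Gaussian law of $(x,y)\in\R^d\times\R^d$ with $\E xx^\top=\E yy^\top=I_d$ and $\E xy^\top=\Sigma$. Put $Q=P_0$.

\begin{asm}\label{asm:model}
The \emph{pool} consists of $N$ independent \emph{objects} $(x_p,y_p)\sim P_\Sigma$. The matrix $\Sigma$ belongs to the class $\mathcal P$ of rank-$r$ matrices whose nonzero singular values lie in $[\rho,1]$, where $\rho\in(0,1)$ is fixed.
\end{asm}

This is the Gaussian spiked model of \citet{nakada} after each modality has been whitened. The shared features are the singular subspaces of $\Sigma$. Neither modality alone carries information about them.

A \emph{pair} is an element $e=(p,q)$ of $[N]^2$, with data $(x_e,y_e)=(x_p,y_q)$. It is \emph{true} if $p=q$ and \emph{false} otherwise. A \emph{matching} is a set of pairs that uses each $x_p$ and each $y_q$ at most once.

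\begin{dfn}
An \emph{adversary} knows $\Sigma$ and the pool and has unlimited computing power. It chooses a matching $\cC$ of size $n$ whose set $\cE$ of true pairs has size $m\ge\eta n$. The learner receives the data $(x_e,y_e)_{e\in\cC}$, in any order and without the indices.
\end{dfn}

The adversary thus also decides which pairs remain true. For $N=n$ this is the permutation noise of \citet{nakada}, with the permutation now allowed to depend on the data.

\begin{asm}\label{asm:scale}
For fixed $0<\beta<1$ and $0<\gamma<\alpha$,
\[
r=d^{\beta+o(1)},\qquad \eta=d^{-\gamma+o(1)},\qquad n=d^{\alpha+o(1)},\qquad n\le N\le d^{O(1)}.
\]
\end{asm}

Both assumptions are in force throughout.

\subsection{Feature Recovery}
Let $U,V$ and $\hat U,\hat V$ hold the top $r$ left and right singular vectors of $\Sigma$ and $\hat\Sigma$. Following \citet{nakada}, we use the error
\[
\Err(\hat\Sigma)=\max\{\|\sin\Theta(\hat U,U)\|_F,\ \|\sin\Theta(\hat V,V)\|_F\},
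\]
where $\|\sin\Theta(\hat U,U)\|_F=\|\hat U_\perp^\top U\|_F\le\sqrt r$. An estimator \emph{recovers} $\Sigma$ if $\|\hat\Sigma-\Sigma\|_F=o(\sqrt r)$ with high probability, uniformly over $\mathcal P$ and over adversaries.

\section{Breakdown Point of Multimodal Contrastive Learning}\label{sec:mmcl}

For a nonempty matching $I$, let $\theta_I$ be its fraction of true pairs and put $S_I=|I|^{-1}\sum_{e\in I}x_ey_e^\top$. By Lemma 2.1 of \citet{nakada}, encoders minimizing the regularized linear contrastive loss on $I$ satisfy $G_1^\top G_2\propto\SVD_r(S_I)$. Here we omit centering, since the means are known. We call this estimator \emph{linear MMCL}.

\begin{lem}\label{lem:kyfan}
With high probability, every nonempty matching $I$ and every $j\in[d]$ satisfy
\[
\frac1j\|S_I-\theta_I\Sigma\|_{(j)}\lesssim\sqrt w+w,\qquad w=\frac{\log N}{j}+\frac d{|I|}.
\]
\end{lem}

\begin{thm}\label{thm:mmcl}
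With high probability, every matching $I$ with $|I|\ge d$ satisfies
\[
\rho\,\theta_I\Err(\SVD_r(S_I))\le\|\SVD_r(S_I)-\theta_I\Sigma\|_F\lesssim\sqrt{\frac{rd}{|I|}}+\log N.
\]
In particular, if $\gamma<\beta/2$ and $\alpha>1+2\gamma$, linear MMCL has error $o(\sqrt r)$ against every adversary.
\end{thm}

The condition $\gamma<\beta/2$ says that $\eta\gg r^{-1/2}$. To see that it cannot be relaxed, we describe what an adversary can do. We say that it \emph{simulates} a law $\mu$ if the learner's data are within total variation distance $o(1)$ of $\mu^{\otimes n}$. Let $L_\Sigma=dP_\Sigma/dQ$.

\begin{lem}\label{lem:sim}
Let $N\ge6n$. Let $g$ be a polynomial of bounded degree with $\E_Qg=0$ and $\|g\|_{L^2(Q)}\le d^{-c}$. Then an adversary can simulate a law $\mu\le 2Q+P_\Sigma$ with
\[
\frac{d\mu}{dQ}=1+2\eta(L_\Sigma-1)+g+\xi,\qquad\|\xi\|_{L^2(Q)}\le e^{-d^{c'}},
\]
where $c'>0$ depends only on $c$ and the degree.
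\end{lem}

For $A=G_1^\top G_2$ and similarities $s_{ef}=x_e^\top Ay_f$, the CLIP loss at temperature $\tau$ is
\[
\mathcal L(A)=\frac\tau{2n}\sum_{e\in\cC}\Bigl[\log\sum_{f\in\cC}\exp\frac{s_{ef}-s_{ee}}\tau+\log\sum_{f\in\cC}\exp\frac{s_{fe}-s_{ee}}\tau\Bigr].
\]

\begin{prop}\label{prop:break}
Let $\gamma>\beta/2$ and $N\ge6n$.
\begin{enumerate}
\item[(a)] Let $\alpha>1+2\gamma$. For any $\Sigma,\Sigma'\in\mathcal P$, some adversary makes linear MMCL return subspaces within distance $o(\sqrt r)$ of those of $\Sigma'$, with high probability.
\item[(b)] An adversary can simulate a law under which $\E\mathcal L(A)\ge\mathcal L(0)-e^{-d^c}\|A\|_F$ for all $A$ and $\tau$.
\end{enumerate}
\end{prop}

\section{Learning beyond the Breakdown Point}\label{sec:main}

The following heuristic suggests what to do for smaller $\eta$. The true pairs contribute a tensor of norm about $\eta r^{j/2}$ to the $j$-th moment of $x\otimes y$. By Lemma \ref{lem:sim}, the adversary can cancel it when this norm is small. The learner should therefore use the first order at which it is large. Define
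\[
k=\max\bigl\{2,\lfloor2\gamma/\beta\rfloor+1\bigr\},\qquad h=\lfloor k/2\rfloor,\qquad
\alpha^*=\max\bigl\{1+\gamma,\ 2\gamma+k(1-\beta)\bigr\}.
\]

\subsection{A Spectral Filter of Order $k$}

Algorithm \ref{alg} identifies the true pairs and then runs linear MMCL on them.

\begin{algorithm}[ht]
\caption{MMCL with a Spectral Filter}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} data $(x_e,y_e)_{e\in\cC}$, rank $r$, order $k$.
\State Apply independent uniformly random rotations to the two modalities. Take $k$ disjoint blocks $x_e^1,\dots,x_e^k$ and $y_e^1,\dots,y_e^k$ of $\lfloor d/k\rfloor$ coordinates each.
\State Put $z_e^l=x_e^l\otimes y_e^l$, \ $a_e=z_e^1\otimes\dots\otimes z_e^h$ and $b_e=z_e^{h+1}\otimes\dots\otimes z_e^{2h}$.
\If{$k$ is even}
\State Let $w$ be a top singular vector of the matrix $K_{ef}=\ip{a_e}{a_f}\one\{e\ne f\}$.
\State By sorting $w$, find a set $\hat\cE$ maximizing $|\sum_{e\in I}w_e|/\sqrt{|I|}$ over $I\subset\cC$.
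\Else
\State Let $u$ be a top left singular vector of $W=\sum_{e\ne f}\ip{z_e^k}{z_f^k}(a_e\otimes a_f)(b_e\otimes b_f)^\top$.
\State Reshape $u$ into a matrix with rows indexed by the coordinates of its first factor $z^1$.
\State Let $v$ be its top left singular vector, and put $\hat\cE=\{e:|\ip{z_e^1}{v}|\ge\sqrt r/\log d\}$.
\EndIf
\State \textbf{Output:} $\hat\Sigma=\SVD_r(S_{\hat\cE})$, computed in the original coordinates.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\alpha>\alpha^*$. With high probability, simultaneously for all choices of the adversary, Algorithm \ref{alg} satisfies
\[
|\hat\cE\triangle\cE|=o(m),\qquad\|\hat\Sigma-\Sigma\|_F=o(\sqrt r),\qquad
\Err(\hat\Sigma)\lesssim\sqrt{\frac{rd}{\eta n}}+\log N.
\]
Its running time is polynomial in $n$, with an exponent that does not depend on $k$.
\end{thm}

The difficulty is that the spectral bounds must hold for all of the up to $N^{2n}$ matchings. The summands are high-degree polynomials, whose tails are too heavy for a direct union bound. The next lemma replaces the adversary's choice by random signs.

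Two distinct pairs are \emph{linked} if they involve a common object. A set of pairs is \emph{free} if it has no linked pairs, in which case its data are independent. It is \emph{pure} if its pairs are all true or all false. Let $\phi$ be a polynomial map of degree at most $2k$ from $\R^{2d}$ to a Euclidean space. Write
\[
\phi_e=\phi(x_e,y_e),\qquad\tilde\phi_e=\phi_e-\E\phi_e,\qquad\phi_I=\sum_{e\in I}\phi_e,\qquad\tilde\phi_I=\sum_{e\in I}\tilde\phi_e,
\]
where the expectation is taken for the fixed pair $e$. For pure $I$, let $\omega_I^2$ be the operator norm of the covariance of $\phi_e$, $e\in I$.

Fix a rule that attaches to each free set $J$, possibly empty, a seminorm $\sN_J$ that is a measurable function of the data of $J$. With independent uniform signs $\varepsilon_e$, put
\[
\sigma_J=\max_{\|v\|_2\le1}\sN_J(v),\qquad\Rad_J(I)=\E_\varepsilon\,\sN_J\Bigl(\sum_{e\in I}\varepsilon_e\tilde\phi_e\Bigr).
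\]

\begin{lem}\label{lem:key}
Let $\kappa=C(\log N)^k$ with $C$ large. With high probability, the following holds for all disjoint $I,J$ such that $I\cup J$ is free and $I$ is pure and nonempty.
\begin{enumerate}
\item[(a)] If $|J|\le2|I|$, every $X$ with $\ip{\cdot}{X}\le\sN_J(\cdot)$ satisfies
\[
\min_{e\in I}\ip{\tilde\phi_e}{X}\le8\Rad_J(I)/|I|+\kappa\sigma_J\omega_I.
\]
\item[(b)] If $|J|\le|I|$, there is $I'\subset I$ with $|I'|\le|I|/2$ and
\[
\sN_J(\tilde\phi_I)\le\sN_J(\tilde\phi_{I'})+8\Rad_J(I)+\kappa\sigma_J\omega_I|I|.
\]
\item[(c)] If the rule has the form $\sN_J=|\ip{\cdot}{X_J}|$, the terms $\Rad_J(I)$ can be omitted.
\end{enumerate}
\end{lem}

The quantity $\Rad_J(I)$ is computed with the data held fixed. The matrix Khintchine inequality therefore applies to it however $I$ was chosen.

\subsection{Optimality of the Sample Size}

The first term in $\alpha^*$ is the statistical threshold.

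\begin{prop}\label{prop:stat}
If $\alpha>1+\gamma$, exhaustive search recovers $\Sigma$. If $\alpha<1+\gamma$ and $N\ge2n$, no estimator does.
\end{prop}

The second term is the threshold for low-degree polynomials.

\begin{thm}\label{thm:lower}
Suppose that $\gamma>\beta/2$, $2\gamma/\beta\notin\mathbb Z$, $N\ge6n$ and $\alpha<2\gamma+k(1-\beta)$. There are a prior on $\mathcal P$ and laws $\mu_\Sigma$ that an adversary can simulate, such that $\mathbb P=\E_\Sigma\,\mu_\Sigma^{\otimes2n}$ and $\mathbb Q=Q^{\otimes2n}$ have the following properties.
\begin{enumerate}
\item[(a)] Any estimator that recovers $\Sigma$ yields, with $O(nd^2)$ further operations, a test between $\mathbb P$ and $\mathbb Q$ whose errors tend to zero.
\item[(b)] For some $c>0$, uniformly over polynomials $f$ of degree at most $d^c$,
\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.
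\]
\end{enumerate}
\end{thm}

For example, let $r=\sqrt d$ and $\eta=d^{-0.6}$, so that $k=3$. Exhaustive search needs about $d^{1.6}$ pairs. Under data-independent mismatches, about $d^{2.2}$ suffice for MMCL. Against an adversary, Theorems \ref{thm:main} and \ref{thm:lower} meet at $d^{2.7}$. In contrast, when $k(1-\beta)<1$, Algorithm \ref{alg} needs fewer pairs against an adversary than the $d/\eta^2$ that \citet{nakada} and \citet{pareek} require for benign noise.

\section{Restoring the Pairs with Unpaired Data}\label{sec:unpaired}

Suppose that the learner also sees $\{x_p\}_{p\in[N]}$ and $\{y_p\}_{p\in[N]}$ as two unordered collections. This is automatic when $N=n$. As in the semi-supervised procedure of \citet{nakada}, an initial estimate can be used to match them. Let $\hat A=\hat U\hat V^\top$, where $\hat U,\hat V$ come from the SVD of the output of Algorithm \ref{alg}. Let $\hat I$ be a matching of size $N$ that maximizes $\sum_{e\in I}x_e^\top\hat Ay_e$. This is a linear assignment problem.

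\begin{thm}\label{thm:unpaired}
Let $\alpha>\alpha^*$. With high probability, for all choices of the adversary, $\hat I$ contains $O(d)$ false pairs and
\[
\Err(\SVD_r(S_{\hat I}))\lesssim\sqrt{rd/N}.
\]
\end{thm}

For $N=n$ the error is $\sqrt{rd/n}$. Thus, above $\alpha^*$, permuting almost all captions adversarially does not change the rate.

\section{Discussion}\label{sec:disc}

The number of shared features governs robustness to content-dependent mismatches. Linear MMCL uses the first moment of $x\otimes y$ and survives down to $\eta\approx r^{-1/2}$. The $k$-th moment survives down to $r^{-k/2}$, and using it takes $(d/r)^k/\eta^2$ pairs.

The results have three limitations. First, Theorem \ref{thm:lower} is unconditional only for polynomial tests. For general algorithms it is evidence of hardness, and such evidence can fail for some problems \citep{buhai}. Second, the lower bounds concern a learner who does not see the unused part of the pool. We prove no computational lower bound for $N=n$ or for $\gamma\le\beta/2$, and we leave the jump points $2\gamma/\beta\in\mathbb Z$ open. Third, the data are Gaussian with known marginal covariances. The proof of Lemma \ref{lem:key} uses Gaussianity only through a one-dimensional tail bound, so it may also be useful for nonlinear encoders.

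\appendix
\section*{Appendix}
The standard facts (F1)--(F5) and Lemmas \ref{lem:pert}--\ref{lem:dec} are collected in Appendix \ref{sec:aux}.

\section{Proofs}

\subsection{Proofs of Lemma \ref{lem:kyfan} and Theorem \ref{thm:mmcl}}

\begin{proof}[Proof of Lemma \ref{lem:kyfan}]
Let $\mathcal A_j$ be the set of matrices of rank at most $j$ and operator norm at most $1$, so that $\|\Delta\|_{(j)}=\max_{A\in\mathcal A_j}\ip{A}{\Delta}$. Writing $A$ as a product of a $d\times j$ and a $j\times d$ contraction shows that $\mathcal A_j$ has a $1/4$-net in operator norm of size $e^{Cjd}$. The approximation error has rank at most $2j$, so it is a sum of two elements of $\frac14\mathcal A_j$. The maximum over $\mathcal A_j$ is therefore at most twice the maximum over the net.

Fix $A$ in the net and a matching $I$ of size $s$, with adjacency matrix $\Pi$. Then $s\ip{A}{S_I}=\mathbf x^\top(\Pi\otimes A)\mathbf y$, where $\mathbf x,\mathbf y$ stack the pool. This is a quadratic form in a standard Gaussian vector, with Frobenius norm $O(\sqrt{sj})$, operator norm $O(1)$ and mean $s\theta_I\ip{A}{\Sigma}$. By (F1), it deviates from its mean by $O(\sqrt{sju}+u)$ except with probability $2e^{-u}$. Take $u=C(s\log N+jd)$, and sum over the net, the at most $N^{2s}$ matchings, $s$ and $j$.
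\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mmcl}]
Let $\Delta=S_I-\theta_I\Sigma$. Since $\lambda_j(\Delta)\le\|\Delta\|_{(j)}/j$ and $|I|\ge d$, Lemma \ref{lem:kyfan} gives
\[
\sum_{j\le2r}\lambda_j(\Delta)^2\lesssim\sum_{j\le2r}\Bigl(\frac d{|I|}+\frac{\log N}j+\frac{\log^2N}{j^2}\Bigr)\lesssim\frac{rd}{|I|}+\log^2N.
\]
Apply Lemma \ref{lem:pert}. For the last assertion take $I=\cC$, for which $\theta_I\ge\eta$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:sim} and Proposition \ref{prop:break}}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
Let $g'$ be $g\one\{|g|\le1/8\}$ minus its $Q$-mean, and put $\xi=g'-g$. By (F2), $\|\xi\|_{L^2(Q)}\le e^{-d^{c'}}$. For large $d$, the function $R=1+g'/(1-2\eta)$ is a density with respect to $Q$, with values in $[0,2]$.

The adversary fills the $n$ slots independently, always using fresh objects. With probability $2\eta$ it inserts a true pair. Otherwise it forms a false pair $e$ from two objects and accepts it with probability $R(x_e,y_e)/2$, repeating until it accepts. With an unlimited pool, each slot has law $2\eta P_\Sigma+(1-2\eta)RQ$, as required. A slot uses at most $4$ objects on average, with bounded variance, and $\eta n\to\infty$. So with high probability at most $6n$ objects are used and at least $\eta n$ pairs are true. On the complementary event the adversary outputs $n$ true pairs.
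\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:break}]
Take $g=2\eta\,x^\top(\Sigma'-\Sigma)y$, with $\Sigma'=0$ for part (b). Its norm is at most $4\eta\sqrt r\le d^{-c}$. By Bessel's inequality, the law $\mu$ of Lemma \ref{lem:sim} satisfies
\[
\|\E xy^\top-2\eta\Sigma'\|_F,\ \|\E x\|_2,\ \|\E y\|_2\le e^{-d^{c'}}.
\]

(a) Since $\mu\le2Q+P_\Sigma$, the variables $(u^\top x)(v^\top y)$ are uniformly sub-exponential over unit vectors $u,v$. Bernstein's inequality and a net give $\|S_\cC-2\eta\Sigma'\|\lesssim\sqrt{d/n}=o(\eta)$ with high probability. Apply Lemma \ref{lem:pert} to $2\eta\Sigma'$.

(b) Jensen's inequality gives $\mathcal L(A)-\mathcal L(0)\ge n^{-2}\sum_{e,f}(s_{ef}-s_{ee})$. The right side has mean $(1-1/n)\ip{A}{\E x\,\E y^\top-\E xy^\top}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

\begin{proof}
Let $\mathcal X_J=\{X:\ip{\cdot}{X}\le\sN_J(\cdot)\}$. This is a compact convex subset of the ball of radius $\sigma_J$, and $\sN_J(v)=\max_{X\in\mathcal X_J}\ip{v}{X}$. For a set $F$ of pairs, let $X_{J,F}$ be the shortest maximizer of $\min_{e\in F}\ip{\tilde\phi_e}{X}$ over $\mathcal X_J$, with $X_{J,\emptyset}=0$. It depends only on the data of $J\cup F$.

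\emph{The good event.} Fix $t\ge1$ and disjoint sets $J,F,F'$ with free union, such that $F'$ is pure, $|J|\le2t$, $|F|\le t$ and $t/4\le|F'|\le t$. Consider the event
\begin{equation}\label{eq:bad}
\ip{\tilde\phi_e}{X_{J,F}}>\kappa\sigma_J\omega_{F'}/2\quad\text{for all }e\in F'.
\end{equation}
Given the data of $J\cup F$, these inner products are independent polynomials with $L^2$ norm at most $\sigma_J\omega_{F'}$. By (F2), each inequality has probability at most $N^{-100}$. So \eqref{eq:bad} has probability at most $N^{-25t}$. There are at most $(N^2+1)^{4t}\le N^{12t}$ triples. Summing over $t$, with high probability \eqref{eq:bad} holds for none of them.

\emph{Part (a).} Put $t=|I|$. Suppose that $\delta=\min_{e\in I}\ip{\tilde\phi_e}{X}$ exceeds the stated bound for some $X\in\mathcal X_J$. Let $\chi$ equal $1$ on $(-\infty,\delta/2]$, equal $0$ on $[\delta,\infty)$, and be linear in between. Draw signs and set $F=\{e\in I:\varepsilon_e=-1\}$. By maximality, $\ip{\tilde\phi_e}{X_{J,F}}\ge\delta$ for $e\in F$. Hence
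\[
\#\{e\in I\setminus F:\ip{\tilde\phi_e}{X_{J,F}}\le\delta/2\}
\le\sum_{e\in I}\varepsilon_e\chi(\ip{\tilde\phi_e}{X_{J,F}})
\le\sup_{X'\in\mathcal X_J}\sum_{e\in I}\varepsilon_e\chi(\ip{\tilde\phi_e}{X'}).
\]
By (F3), the mean of the right side over the signs is at most $2\Rad_J(I)/\delta\le t/4$. The mean of $|I\setminus F|$ is $t/2$. So for some choice of signs, at least $t/4$ elements of $I\setminus F$ have inner product above $\delta/2>\kappa\sigma_J\omega_I/2$. They form a set $F'$ satisfying \eqref{eq:bad}, a contradiction.

\emph{Part (b).} Choose $X\in\mathcal X_J$ with $\ip{\tilde\phi_I}{X}=\sN_J(\tilde\phi_I)$, and order $I$ by decreasing $\ip{\tilde\phi_e}{X}$. Put $t=\lfloor|I|/2\rfloor+1$. Let $I'$ and $I''$ consist of the first $t-1$ and the first $t$ elements. The set $I\setminus I'$ has at most $t$ elements, so
\[
\sN_J(\tilde\phi_I)\le\sN_J(\tilde\phi_{I'})+t\max\Bigl\{0,\min_{e\in I''}\ip{\tilde\phi_e}{X}\Bigr\}.
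\]
Since $|J|\le2t$, part (a) applies to $I''$. Finally, $\Rad_J(I'')\le\Rad_J(I)$ by Jensen's inequality.

\emph{Part (c).} Now $\mathcal X_J$ is the segment between $\pm X_J$. If the minimum in (a) exceeds $\kappa\sigma_J\omega_I$, it does so at an endpoint. The union bound above, with $\pm X_J$ in place of $X_{J,F}$ and with $F'=I$, excludes this. The deduction of (b) is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{Preliminary bounds}
There is $c>0$ such that every $m\in[\eta n,n]$ satisfies
\begin{equation}\label{eq:cond}
mr^{k/2}\ge d^cn,\qquad m^2r^k\ge d^{k+c}n,\qquad mr^{h+1}\ge d^{k+c},\qquad m\ge d^{1+c}.
\end{equation}
The first holds because $k>2\gamma/\beta$, and the second and fourth because $\alpha>\alpha^*$. For $k=2$ the third follows from the second. For $k\ge3$ we have $\gamma\ge(k-1)\beta/2$, so $\alpha-\gamma>k-(k+1)\beta/2\ge k-(h+1)\beta$.

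For a true pair, put $\Sigma_{ll'}=\E x^l(y^{l'})^\top$. As a function of the rotations, $\|\Sigma_{ll}\|_F$ is $1$-Lipschitz in each and has mean square of order $r$. By (F5), with high probability $\|\Sigma_{ll}\|_F\gtrsim\sqrt r$ for all $l$. We condition on such rotations, so that Lemma \ref{lem:mom} applies. A bar denotes the mean on a true pair. Products of distinct factors $z^l$ have mean zero on a false pair.

We use Lemma \ref{lem:key} for boundedly many maps and rules, and (F2) for polynomially many variables. These events do not refer to $\cC$. On their intersection the argument is deterministic and covers every $\cC$.

Let $\phi$ be a tensor product of $j$ distinct factors $z^l$. Within one modality, all blocks in the pool have norm $O(\sqrt d)$, and blocks of distinct objects have inner product $\lessapprox\sqrt d$. Hence
\begin{equation}\label{eq:inc}
\|\phi_e\|_2+\|\tilde\phi_e\|_2\lesssim d^j,\qquad|\ip{\phi_e}{\phi_f}|\lessapprox d^j\quad(e\ne f\in\cC).
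\end{equation}

Let $I\subset\cC$ be pure, and put $\zeta_I=r$ if its pairs are true and $\zeta_I=1$ otherwise. By Lemma \ref{lem:mom}, $\omega_I\lesssim\zeta_I^{(j-1)/2}$. For every unit $X$,
\begin{equation}\label{eq:order}
\text{the $t$-th largest of }\bigl(|\ip{\tilde\phi_e}{X}|\bigr)_{e\in I}\ \text{ is }\ \lessapprox\ d^j/\sqrt t+\zeta_I^{(j-1)/2}.
\end{equation}
Indeed, by Lemma \ref{lem:dec}(a), the top $t$ pairs contain a free set $F$ of size at least $t/6$ on which the inner products have one sign. Apply Lemma \ref{lem:key}(a) to $F$ with $J=\emptyset$ and the Euclidean norm, for which $\Rad_J(F)\lesssim d^j\sqrt{|F|}$.

For the uncentered $\phi_e$, \eqref{eq:order} holds with $\zeta_I^{j/2}$ as the last term. Summing over $t$ gives
\begin{equation}\label{eq:frame}
\|\tilde\phi_I\|_2\lessapprox d^j\sqrt{|I|}+\zeta_I^{(j-1)/2}|I|,\qquad
\Bigl\|\sum_{e\in I}\phi_e\phi_e^\top\Bigr\|\lessapprox d^{2j}+\zeta_I^j|I|.
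\end{equation}

Call $(I,J)$ \emph{separated} if $I$ and $J$ are disjoint pure subsets of $\cC$ with free union.

\subsubsection*{The filter for even $k=2h$}
Put $\nu=n+mr^{h-1}$. For $\phi=a$ and pure $I\subset\cC$ we have $\omega_I^2|I|\lesssim\nu$. We claim that separated sets satisfy
\begin{equation}\label{eq:flat}
|\ip{\tilde a_I}{\tilde a_J}|\lessapprox\sqrt{|I||J|}\,(d^h\sqrt\nu+\nu).
\end{equation}
Suppose that $|I|\ge|J|$, and use Lemma \ref{lem:key}(b,c) with $X_J=\tilde a_J$. It replaces $I$ by a subset of at most half the size, at an additive cost $\kappa\|\tilde a_J\|_2\omega_I|I|$. By \eqref{eq:frame}, this cost is bounded by the right side of \eqref{eq:flat}. Repeat, always halving the larger set. After $O(\log n)$ steps one set is empty, which proves the claim.

Let $\tilde K_{ef}=\ip{\tilde a_e}{\tilde a_f}$ for distinct unlinked $e,f\in\cC$, and $\tilde K_{ef}=0$ otherwise. By Lemma \ref{lem:dec}(b), the right side of \eqref{eq:flat} bounds $|\one_I^\top\tilde K\one_J|$ for all $I,J\subset\cC$. A unit vector with entries $w_1\ge\dots\ge w_n\ge0$ is a nonnegative combination of the vectors $\one_{[t]}/\sqrt t$. The coefficients sum to $\sum_tw_t(\sqrt t-\sqrt{t-1})\le\sqrt{1+\log n}$. Splitting general vectors by sign, we obtain $\|\tilde K\|\lessapprox d^h\sqrt\nu+\nu$.

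Now substitute $a_e=\tilde a_e+\one_\cE(e)\bar a$ in $K$. Linked pairs are false and occupy at most two entries per row, so by \eqref{eq:inc} they contribute $\lessapprox d^h$ to the norm. By (F2), $|\ip{\bar a}{\tilde a_f}|\lessapprox r^{h/2}\omega_{\{f\}}$ for all $f$. The cross terms therefore have Frobenius norm $\lessapprox\sqrt{mr^h\nu}$. Accounting also for the zero diagonal,
\[
\bigl\|K-\|\bar a\|_2^2\one_\cE\one_\cE^\top\bigr\|\lessapprox r^h+\sqrt{mr^h\nu}+d^h\sqrt\nu+\nu.
\]
By \eqref{eq:cond}, both $\nu/(mr^h)$ and $\nu d^k/(m^2r^k)$ are polynomially small. The rank-one matrix has norm of order $mr^h$, so it dominates the error. By Lemma \ref{lem:pert}, $w$ is within $o(1)$ of $\pm\one_\cE/\sqrt m$. By the choice of $\hat\cE$, it is also within $o(1)$ of $\pm\one_{\hat\cE}/|\hat\cE|^{1/2}$. Hence $|\hat\cE\cap\cE|\ge(1-o(1))(m|\hat\cE|)^{1/2}$, which gives $|\hat\cE\triangle\cE|=o(m)$.

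\subsubsection*{The filter for odd $k=2h+1$}
Write $z_e=z_e^k$, and regard $T_e=z_e\otimes a_e\otimes b_e$ as a tensor with three modes. For any such tensor $T$, let $T^{(i)}$ be its matrix slices along the first mode. Define
\[
T[z]=\sum_iz_iT^{(i)},\qquad\|T\|_{\rm inj}=\max_{\|z\|_2\le1}\|T[z]\|,\qquad T\star T'=\sum_iT^{(i)}\otimes T'^{(i)}.
\]
Then $W=\sum_{e\ne f}T_e\star T_f$ and $T_e\star T'=a_eb_e^\top\otimes T'[z_e]$. Moreover,
\begin{equation}\label{eq:star}
\|T'\star T\|=\|T\star T'\|\le\|T\|_2\|T'\|_{\rm inj}.
\end{equation}
The equality is a permutation of rows and columns. For the inequality, view two unit test vectors as matrices with rows $u_j$ and $v_l$. The bilinear form equals $\sum_{i,j,l}T^{(i)}_{jl}\,u_j^\top T'^{(i)}v_l$. Apply Cauchy--Schwarz and $\sum_i(u_j^\top T'^{(i)}v_l)^2\le\|T'\|_{\rm inj}^2\|u_j\|_2^2\|v_l\|_2^2$.

In this part we put
\[
M=d^{2h},\qquad\nu=n+mr^h,\qquad\Lambda=mr^{k/2},\qquad B=\sqrt{\nu(\nu+d^k)}.
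\]
Note that $d^k=dM$. From \eqref{eq:cond} and $r\le d$, after decreasing $c$,
\begin{equation}\label{eq:sizes}
M\le\nu\le B\le d^{-c}\Lambda,\qquad m\ge d^{2+c}/r\ge r.
\end{equation}
By \eqref{eq:frame}, every pure $I\subset\cC$ satisfies
\begin{equation}\label{eq:ab}
\Bigl\|\sum_{e\in I}a_ea_e^\top\Bigr\|+\Bigl\|\sum_{e\in I}b_eb_e^\top\Bigr\|\lessapprox
\begin{cases}\nu&\text{always},\\ M&\text{if }|I|\le d.\end{cases}
\end{equation}
Together with (F4) and \eqref{eq:inc}, this gives, for arbitrary scalars or polynomial-size matrices $Y_e$,
\begin{equation}\label{eq:nck}
\E_\varepsilon\Bigl\|\sum_{e\in I}\varepsilon_ea_eb_e^\top\otimes Y_e\Bigr\|\lessapprox\max_{e\in I}\|Y_e\|\cdot
\begin{cases}\sqrt{M\nu}&\text{always},\\ M&\text{if }|I|\le d.\end{cases}
\end{equation}

Next apply the uncentered form of \eqref{eq:order} to $z$, $a$ and $b$. By the rearrangement inequality,
\[
\|T_I\|_{\rm inj}\lessapprox\sum_{t\le|I|}\Bigl(\frac d{\sqrt t}+\zeta_I^{1/2}\Bigr)\Bigl(\frac Mt+\zeta_I^h\Bigr)
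\lessapprox d^k+d\zeta_I^h\sqrt{|I|}+\zeta_I^{k/2}|I|.
\]
Here $d\sqrt n\le d^2+n$, and $dr^h\sqrt m\le\Lambda$ by \eqref{eq:sizes}. Since also $m\|\bar T\|_2\lesssim\Lambda$,
\begin{equation}\label{eq:inj}
\|\tilde T_I\|_{\rm inj}\lessapprox d^k+\Lambda.
\end{equation}

We now apply Lemma \ref{lem:key}(b) to $\phi=T$, for which $\omega_I|I|\lesssim\nu$. Replacing $\tilde T_e$ by $T_e$ in $\Rad_J(I)$ changes it by at most $\sigma_J\sqrt m\|\bar T\|_2\lesssim\sigma_J\nu$, because $m\ge r$. So the cost of halving $I$ is
\begin{equation}\label{eq:cost}
\lessapprox\ \E_\varepsilon\sN_J\Bigl(\sum_{e\in I}\varepsilon_eT_e\Bigr)+\sigma_J\nu.
\end{equation}
We use three different seminorms.

\paragraph{Step 1: contractions with one pair.}
Let $(I,J)$ be separated, with $1\le|J|=s\le d$. Use
\[
\sN_J(T)=\frac1s\sum_{f\in J}\|T[z_f]\|.
\]
By Cauchy--Schwarz and \eqref{eq:frame}, $\sigma_J^2\le s^{-1}\|\sum_{f\in J}z_fz_f^\top\|\lessapprox d^2/s$. By \eqref{eq:inc} and \eqref{eq:nck} with $Y_e=\ip{z_e}{z_f}$, the first term of \eqref{eq:cost} is $\lessapprox d\sqrt{M\nu}$.

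Halve $I$ until a set $I'$ of size at most $s$ remains. By \eqref{eq:inc} and \eqref{eq:ab}, $\|T_{I'}[z_f]\|\lessapprox dM$ for $f\in J$. Centering adds at most $s\sigma_J\|\bar T\|_2\lessapprox d^{h+2}\le dM$ to the seminorm. Therefore
\[
\frac1s\sum_{f\in J}\|\tilde T_I[z_f]\|\lessapprox d\sqrt{M\nu}+\frac{d\nu}{\sqrt s}.
\]
For an arbitrary separated $(I,J)$, apply this to each single element of $J$, and to the $d$ elements with the largest values if $|J|\ge d$. We obtain
\begin{equation}\label{eq:slices}
\|\tilde T_I[z_f]\|\lessapprox
\begin{cases}d\nu&\text{for all }f\in J,\\ \sqrt d\,B&\text{for all but at most $d$ elements }f\in J.\end{cases}
\end{equation}

\paragraph{Step 2: the quadratic term.}
Let $(I,J)$ be separated with $|I|\ge|J|$, and use $\sN_J(T)=\|T\star\tilde T_J\|$. By \eqref{eq:star} and \eqref{eq:inj}, $\sigma_J\nu\lessapprox\nu d^k+\nu\Lambda\le2B\Lambda$. Apply \eqref{eq:slices} with the roles of $I$ and $J$ exchanged. Then use \eqref{eq:nck} with $Y_e=\tilde T_J[z_e]$, separately for the exceptional elements of $I$ and for the others. The first term of \eqref{eq:cost} is
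\[
\lessapprox M\cdot d\nu+\sqrt{M\nu}\cdot\sqrt d\,B\le2B^2.
\]
The quantity $\|\tilde T_I\star\tilde T_J\|$ is symmetric in $I$ and $J$. We can thus keep halving the larger set until one is empty, which gives $\|\tilde T_I\star\tilde T_J\|\lessapprox B\Lambda$. By Lemma \ref{lem:dec}(b), the same bound holds for the sum of $\tilde T_e\star\tilde T_f$ over all distinct unlinked $e,f\in\cC$.

Linked pairs are false, so they need no centering. Each $e$ has at most two links, and hence $\|\sum_{\rm linked}a_ea_e^\top\otimes a_fa_f^\top\|\lessapprox M\nu$, and likewise for $b$. By \eqref{eq:inc} and Cauchy--Schwarz, the linked terms have total norm $\lessapprox dM\nu\le B^2$. Consequently
\[
\Bigl\|\sum_{e\ne f}\tilde T_e\star\tilde T_f\Bigr\|\lessapprox B\Lambda.
\]

\paragraph{Step 3: the linear term.}
Take $J=\emptyset$ and $\sN_J(T)=\|T\star\bar T\|$, so that $\sigma_J\lesssim r^{k/2}$. For a fixed pair, Lemma \ref{lem:mom} gives
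\[
\E\|\bar T[z_e]\|_F^2\le\|\bar T\|_2^2\,\|\E z_ez_e^\top\|\lesssim r^{k+1}.
\]
By (F2), applied entrywise, $\|\bar T[z_e]\|\lessapprox r^{(k+1)/2}$ for all $e$. By \eqref{eq:nck}, the cost \eqref{eq:cost} is $\lessapprox r^{k/2}(\sqrt{rM\nu}+\nu)\le2r^{k/2}B$. Halve until nothing remains, and use Lemma \ref{lem:dec}(a). This gives $m\|\tilde T_I\star\bar T\|\lessapprox B\Lambda$ for $I=\cE$ and for $I=\cC\setminus\cE$.

\paragraph{Step 4: rounding.}
Expanding $T_e=\tilde T_e+\one_\cE(e)\bar T$ gives
\[
W=m(m-1)\,\bar T\star\bar T+\sum_e\bigl(m-\one_\cE(e)\bigr)\bigl(\tilde T_e\star\bar T+\bar T\star\tilde T_e\bigr)+\sum_{e\ne f}\tilde T_e\star\tilde T_f.
\]
By Steps 2 and 3 and \eqref{eq:sizes}, the two sums have norm $o(\Lambda^2)$. Two applications of Lemma \ref{lem:mom}(b) give $\|\bar T-\bar z\otimes\bar a\otimes\bar b\|_{\rm inj}\lesssim r^{k/2-1}$. With \eqref{eq:star},
\[
\bigl\|W-m^2\|\bar z\|_2^2\,(\bar a\otimes\bar a)(\bar b\otimes\bar b)^\top\bigr\|=o(\Lambda^2).
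\]
The rank-one matrix has norm of order $\Lambda^2$. So $u$ is within $o(1)$ of $\pm\bar a\otimes\bar a/\|\bar a\|_2^2$.

Apply Lemma \ref{lem:mom}(b,c) to the splitting of $a$ into $z^1$ and its other factors, if there are any. The reshaped $u$ is then within $o(1)$ in operator norm of a rank-one matrix with norm of order one and left factor $\bar z^1$. By Lemma \ref{lem:pert}, $|\ip{\bar z^1}{v}|\gtrsim\sqrt r$. Every $e\in\hat\cE\triangle\cE$ therefore satisfies $|\ip{\tilde z_e^1}{v}|\ge\sqrt r/\log d$. By \eqref{eq:order} with $j=1$, there are $\lessapprox d^2/r$ such pairs. This is $o(m)$ by \eqref{eq:sizes}.

\subsubsection*{The estimator}
In both cases $|\hat\cE|=(1+o(1))m$ and $\theta_{\hat\cE}=1-o(1)$. Theorem \ref{thm:mmcl} holds for all matchings, so it applies to $\hat\cE$. With $m\ge d^{1+c}$, it gives both error bounds.

For even $k$, the matrix $K$ is an entrywise product of $n\times n$ Gram matrices. For odd $k$, the matrix $W$ has at most $M^2$ rows and columns, and $M\le mr^h\le n\sqrt M$ gives $M\le n^2$. As $d\le n$, the claim about the running time follows. \qed

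\subsection{Proof of Proposition \ref{prop:stat}}

\begin{proof}
Let $\alpha>1+\gamma$. By Lemma \ref{lem:kyfan}, $\|S_I\|_{(r)}=\theta_I\|\Sigma\|_{(r)}+o(r)$ uniformly over $I\subset\cC$ of size $\lceil\eta n\rceil$. Some such $I$ has $\theta_I=1$, so a maximizer of $\|S_I\|_{(r)}$ has $\theta_I=1-o(1)$. Apply Theorem \ref{thm:mmcl} to it.

Let $\alpha<1+\gamma$. The adversary supplies $\lceil\eta n\rceil=o(d)$ true pairs and builds the others from distinct unused objects, without looking at the data. By (F5), two independent uniform $d\times r$ orthonormal frames are within Frobenius distance $\sqrt r$ with probability at most $e^{-cdr}$. So there are $e^{c'dr}$ matrices $\rho UV^\top$, with $V$ fixed, at mutual distance at least $\rho\sqrt r$. For each of them, the Kullback--Leibler divergence of the data from $Q^{\otimes n}$ is $-\lceil\eta n\rceil\frac r2\log(1-\rho^2)=o(dr)$. Fano's inequality concludes the proof.
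\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\Sigma=\rho UV^\top$ with independent uniform orthonormal frames $U,V$. Let $H_j$ be the Hermite tensor of order $j$. Mehler's formula is the orthogonal expansion
\[
L_\Sigma=\sum_{j\ge0}L_j,\qquad L_j=\frac1{j!}\ip{\Sigma^{\otimes j}}{H_j(x)\otimes H_j(y)}.
\]
Since $\E\ip{X}{H_j(x)}^2\le j!\|X\|_2^2$, the function $L_j$ is the image of $\Sigma^{\otimes j}$ under a fixed linear contraction into $L^2(Q)$. In particular, $\|L_j\|_{L^2(Q)}\le r^{j/2}$.

The hypotheses give $\gamma>(k-1)\beta/2$. So Lemma \ref{lem:sim} applies to $g=-2\eta\sum_{1\le j<k}L_j$. It yields a law $\mu_\Sigma$ with density $1+\ell_\Sigma$, where
\[
\ell_\Sigma=2\eta\sum_{j\ge k}L_j+\xi,\qquad\|\xi\|_{L^2(Q)}\le e^{-d^{c'}}.
\]

(a) Compute $\hat\Sigma$ from the first $n$ samples. Decide for $\mathbb P$ if one of the other $n$ samples satisfies $x^\top\hat\Sigma y>r^{1/4}\|\hat\Sigma\|_F$. Under $\mathbb Q$ this has probability at most $ne^{-cr^{1/4}}$, by (F2). Under $\mathbb P$, with high probability the estimator succeeds and the second half contains a draw from $P_\Sigma$. The score of the first such draw has conditional mean $\ip{\hat\Sigma}{\Sigma}\gtrsim\sqrt r\|\hat\Sigma\|_F$ and variance $O(\|\hat\Sigma\|_F^2)$. By Chebyshev's inequality, the test succeeds.

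(b) Let $D=\lfloor d^c\rfloor$, and let a superscript $\le D$ denote the orthogonal projection onto polynomials of degree at most $D$. It suffices to show that $\|(d\mathbb P/d\mathbb Q)^{\le D}-1\|_{L^2(\mathbb Q)}=o(1)$. Expand the product of the $2n$ factors $1+\ell_\Sigma$. As $\E_Q\ell_\Sigma=0$, terms involving different sets of samples are orthogonal, and those involving more than $D$ samples project to zero. Hence, with $L^2$ norms,
\begin{equation}\label{eq:ld}
\|(d\mathbb P/d\mathbb Q)^{\le D}-1\|^2\le\sum_{s=1}^D(2n)^s\bigl\|\E_\Sigma(\ell_\Sigma^{\le D})^{\otimes s}\bigr\|^2.
\end{equation}
Deleting $\xi$ changes each norm on the right by at most $D(2r^D)^De^{-d^{c'}}$. For $c<c'/3$ this is negligible, even after multiplication by $(2n)^D$. Without $\xi$, orthogonality and the contraction property bound the squared norm by
\[
(2\eta)^{2s}\sum_{k\le j_1,\dots,j_s\le D}\bigl\|\E\,\Sigma^{\otimes(j_1+\dots+j_s)}\bigr\|_2^2.
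\]

For an independent copy $\Sigma'=\rho U'V'^\top$, we have $\|\E\Sigma^{\otimes q}\|_2^2=\E\ip{\Sigma}{\Sigma'}^q$ and $\ip{\Sigma}{\Sigma'}=\rho^2\ip{U}{U'V'^\top V}$. Apply (F5) first to $U$ and then to $V$, noting that $\E\|V'^\top V\|_F^2=r^2/d$. This gives
\[
\|\ip{\Sigma}{\Sigma'}\|_{L^q}\lesssim\sqrt{\frac qd}\cdot\frac{r+\sqrt q}{\sqrt d}\lesssim\frac{qr}d.
\]
Here $q\le D^2$, and $D^2r/d=o(1)$ for small $c$. So \eqref{eq:ld} is at most
\[
o(1)+2\sum_{s\ge1}\bigl(Cn\eta^2(D^2r/d)^k\bigr)^s.
\]
By assumption, $n\eta^2(r/d)^k$ is polynomially small. The sum is therefore $o(1)$ when $c$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unpaired}}

\begin{proof}
By Theorem \ref{thm:main}, $\ip{\hat A}{\Sigma}\ge\|\hat\Sigma\|_{(r)}-o(r)\ge\rho r/2$. Suppose that $\hat I$ has $s\ge1$ false pairs, and call their set $I_1$. They involve exactly $s$ objects. Let $I_0$ be the true pairs of those objects. Optimality of $\hat I$ and Lemma \ref{lem:kyfan} with $j=r$ give
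\[
0\le\ip{\hat A}{S_{I_1}-S_{I_0}}\le-\frac{\rho r}2+Cr(\sqrt w+w),\qquad w=\frac{\log N}r+\frac ds.
\]
Since $\log N=o(r)$, this forces $s\lesssim d$.

Lemma \ref{lem:kyfan} with $j=1$ now gives $s\|S_{I_1}-S_{I_0}\|\lesssim d\log N$. By (F1) and a net, the correctly paired pool has sample cross-covariance within $O(\sqrt{d/N})$ of $\Sigma$ in operator norm. As $N\ge d^{1+c}$,
\[
\|S_{\hat I}-\Sigma\|\lesssim\sqrt{d/N}+(d\log N)/N\lesssim\sqrt{d/N}.
\]
Apply Lemma \ref{lem:pert}.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

We use the following published inequalities.
\begin{enumerate}
\item[(F1)] For a standard Gaussian vector $g$, $|g^\top Ag-\operatorname{tr}A|\le C(\|A\|_F\sqrt u+\|A\|u)$ with probability at least $1-2e^{-u}$ \citep[Theorem 6.2.1]{vershynin}.
\item[(F2)] A polynomial $f$ of degree at most $q$ in a Gaussian vector satisfies $\Pr(|f|>t\|f\|_{L^2})\le\exp(-c_qt^{2/q})$ for $t\ge2$ \citep[Theorem 6.7]{janson}.
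\item[(F3)] For a bounded set $\mathcal V\subset\R^s$ and a $b$-Lipschitz function $\chi$, $\E\sup_{v\in\mathcal V}\sum_i\varepsilon_i\chi(v_i)\le b\,\E\sup_{v\in\mathcal V}\sum_i\varepsilon_iv_i$ \citep[Lemma 26.9]{ssbd}.
\item[(F4)] Fixed $d_1\times d_2$ matrices $X_i$ satisfy \citep[Theorem 4.1.1]{tropp}
\[
\E\Bigl\|\sum_i\varepsilon_iX_i\Bigr\|\le\sqrt{2\log(d_1+d_2)}\,\max\Bigl\{\Bigl\|\sum_iX_iX_i^\top\Bigr\|,\Bigl\|\sum_iX_i^\top X_i\Bigr\|\Bigr\}^{1/2}.
\]
\item[(F5)] Let $f$ be a function of a uniform element of $SO(d)$ that is $1$-Lipschitz in Frobenius norm. Then $f-\E f$ has sub-Gaussian norm $O(d^{-1/2})$ \citep[Theorem 5.2.7]{vershynin}. This covers functions of a uniform orthonormal frame.
\end{enumerate}

\begin{lem}\label{lem:pert}
Let $A$ have rank at most $q$, and let $\hat A=\SVD_q(A+\Delta)$. Then $\|\hat A-A\|_F^2\le4\sum_{j\le2q}\lambda_j(\Delta)^2$. If $A$ has rank $q$, the $\sin\Theta$ distances between the top $q$ singular subspaces of $\hat A$ and $A$ are at most $\|\hat A-A\|_F/\lambda_q(A)$.
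\end{lem}

\begin{proof}
The inequality $\|\hat A-A-\Delta\|_F\le\|\Delta\|_F$ gives $\|\hat A-A\|_F^2\le2\ip{\Delta}{\hat A-A}$, and $\hat A-A$ has rank at most $2q$. For the left singular subspaces, $\lambda_q(A)\|\hat U_\perp^\top U\|_F\le\|\hat U_\perp^\top A\|_F=\|\hat U_\perp^\top(A-\hat A)\|_F$. The right subspaces are treated in the same way.
\end{proof}

\begin{lem}\label{lem:mom}
Suppose that $\|\Sigma_{ll}\|_F\gtrsim\sqrt r$ for all $l$. Let $\phi$ be a tensor product of $j\ge1$ distinct factors $z^l$. On a false pair, $\phi$ has mean zero and identity covariance. On a true pair:
\begin{enumerate}
\item[(a)] the covariance of $\phi$ has operator norm $O(r^{j-1})$;
\item[(b)] if $\phi=\phi'\otimes\phi''$ splits the factors into two nonempty groups, then $\|\E\phi'\phi''^\top-\bar\phi'\bar\phi''^\top\|\lesssim r^{j/2-1}$;
\item[(c)] $\|\bar\phi\|_2\asymp r^{j/2}$.
\end{enumerate}
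\end{lem}

\begin{proof}
On a false pair, the $2j$ blocks are independent standard Gaussian vectors. On a true pair, expand $\phi$ in Wick products \citep[Chapter 3]{janson}. There are boundedly many terms. Each is a tensor product of $i$ matrices $\Sigma_{ll'}$ with the Wick product of the remaining $2j-2i$ blocks. The terms with $i=j$ form the mean. Since $\|\Sigma_{ll'}\|_F\le\sqrt r$, this gives the upper bound in (c).

All cross-covariances of blocks have operator norm at most $1$. A Wick product of $q$ blocks, tested against a tensor $X$, therefore has second moment at most $q!\|X\|_2^2$. Contracting a unit tensor with $i\le j-1$ of the matrices leaves a tensor of norm at most $r^{(j-1)/2}$. This proves (a).

The matrix in (b) is a cross-covariance, so (b) follows from (a) and Cauchy--Schwarz. By (b), $\|\bar\phi\|_2\ge\|\bar\phi'\|_2\|\bar\phi''\|_2-O(r^{j/2-1})$. Induction on $j$ gives the lower bound in (c).
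\end{proof}

\begin{lem}\label{lem:dec}
Let $\cC$ be a matching.
\begin{enumerate}
\item[(a)] Within $\cC$, a true pair has no links and a false pair has at most two. Every pure subset is a disjoint union of at most three free sets.
\item[(b)] Let $I,J\subset\cC$, and let $\Phi(e,f)$ take values in a normed space. Then
\[
\Bigl\|\sum_{\substack{e\in I,\ f\in J\\ \text{distinct, unlinked}}}\Phi(e,f)\Bigr\|\le4^5\max\Bigl\|\sum_{e\in I^*,\,f\in J^*}\Phi(e,f)\Bigr\|,
\]
where the maximum is over disjoint pure sets $I^*\subset I$ and $J^*\subset J$ with free union.
\end{enumerate}
\end{lem}

\begin{proof}
The pair $(p,q)$ can be linked only to the pair using $y_p$ and the pair using $x_q$. A graph of maximum degree two is $3$-colorable, which proves (a).

For (b), split $I$ and $J$ into pure parts, at the cost of a factor $4$. Give the objects independent uniform labels in $\{1,2,3,4\}$. Let $I^*$ contain the false pairs of $I$ labelled $(1,2)$, or its true pairs labelled $1$. Let $J^*$ contain the false pairs of $J$ labelled $(3,4)$, or its true pairs labelled $3$. These sets are disjoint and their union is free. Equal or linked $e,f$ never lie in $I^*\times J^*$. All other $(e,f)\in I\times J$ do so with the same probability, which is at least $4^{-4}$. Taking expectations proves the claim.
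\end{proof}

\end{document}
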